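\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Finite-Step Disturbance Reconstruction\\ by the Model-Based Extended State Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao and Lin stated four conditions as necessary and sufficient for a model-based extended state observer (MB-ESO) to reconstruct arbitrary disturbances with delays one step longer than the output relative degrees. The plant is discrete-time, linear and noise-free, and has as many outputs as disturbances. Their proof passes through a sequence of multivariable canonical forms. This paper gives a short proof based on a determinant limit and a steady-state identity. For an observable plant, reconstruction of every sample from every initial state is shown to be equivalent to three of the four conditions: a full vector relative degree, observer eigenvalues at the origin, and decoupled observer subsystems. The fourth condition, a diagonal disturbance gain matrix, is not needed for sufficiency, and a counterexample shows that its asserted necessity is false. For observable plants, an exact test for the existence of a reconstructing gain is also proved, and this gain is unique and given in closed form.
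\end{abstract}

\section{Introduction}\label{sec:intro}

Recovering an unknown input from measured outputs is a classical problem. In discrete time it can be solved, after a delay, by unknown input observers and deadbeat estimators \cite{sundaram,ansari}. The extended state observer takes another route: it appends the disturbance to the state and applies an ordinary Luenberger observer. Its error dynamics are driven by the increments of the disturbance, so it is not obvious that an arbitrary disturbance can be recovered exactly.

Chen, Gao, Hu and Shao \cite{siso} showed that this is possible for single-output plants without invariant zeros. Chen, Gao and Lin \cite{cgl} then treated multivariable plants. Their main result, Theorem~1 of \cite{cgl},\footnote{All numbering and comments refer to the arXiv version of \cite{cgl}.} states that the MB-ESO returns the $i$-th disturbance with delay $r_i+1$ if and only if
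\begin{itemize}
\item[(a)] the plant has vector relative degree $\{r_1,\dots,r_p\}$, with sum equal to its order;
\item[(b)] the disturbance gain matrix $V_0$ is diagonal;
\item[(c)] every observer eigenvalue is zero;
\item[(d)] the observer subsystems are decoupled.
\end{itemize}
The proof uses three preparatory lemmas, an output transformation, and three state transformations written out block by block. Its converse part addresses only (a). Later work \cite{lin} applies the result without reproving it, and we know of no shorter proof. Table~\ref{tab} compares the arguments.

\begin{table}[htbp]
\centering\small
\caption{Proofs of finite-step reconstruction. All three assume observability for the converse.}\label{tab}
\begin{tabular}{llll}
\toprule
Proof & Outputs & Tools & Converse addresses\\
\midrule
\cite{siso} & one & three state transformations & invariant zeros\\
\cite{cgl} & several & one output and three state transformations & (a)\\
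This paper & several & determinant limit, steady-state identity & (a), (c), (d); refutes (b)\\
\bottomrule
\end{tabular}
\end{table}

The contributions, all for square noise-free linear plants, are the following.

\textbf{1) A Short Proof.} For an observable plant with output relative degrees $r_i$, reconstruction of every sample from every initial state is equivalent to (a), (c) and (d) (Theorem~\ref{thm:main}). Sufficiency needs no observability hypothesis. This gives the sufficiency statement of \cite{cgl} in full, and the full equivalence for observable plants satisfying (b). Theorem~2 of \cite{cgl}, on the generalized observer, follows in a few lines.

\textbf{2) A Correction.} One clause of the original theorem cannot be proved, because it is false: condition (b) is not necessary (Section~\ref{ex:diag}).

\textbf{3) Existence and Uniqueness of the Gain.} The proof in \cite{cgl} also constructs a gain that satisfies (c) and (d). For observable plants, Theorem~\ref{thm:gain} replaces that construction by an exact existence test and one formula. The construction in \cite{cgl} relies on a relation that (a) and (b) do not imply (Section~\ref{ex:exist}). Our test is passed whenever (a), (b) and that relation hold.

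The tools are classical. Relative degrees and their invariance under feedback belong to the decoupling theory of Falb and Wolovich \cite{fw}. The gain in Theorem~\ref{thm:gain} is the dual of their decoupling feedback, applied to the augmented plant. Gains of this type are known from the fault isolation filters of Liu and Si \cite{liusi} and Keller \cite{keller}, and we claim no novelty for the form of the formula. The telescoping sum in Lemma~\ref{lem:markov} already appears in \cite{siso,cgl}. No result from these papers is used in the proofs.

Section~\ref{sec:prob} fixes the setting, and Section~\ref{sec:obs} describes the observers and proves two short lemmas. Section~\ref{sec:analysis} proves the theorems. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:conc} concludes.

\textit{Notation:} $\varepsilon_i$ is the $i$-th unit column of $\mathbb R^p$. The $i$-th row of $C_0$ is $c_i^0$, and the $j$-th column of $E_0$ is $e_j^0$. The blocks in $\diag(\cdot)$ may be rectangular. All limits are taken as $z\to\infty$.

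\section{Problem Formulation and Preliminaries}\label{sec:prob}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k),\qquad y(k)=C_0x(k),\qquad k=1,2,\dots,
\end{equation}
with state $x\in\mathbb R^n$, known input $u$, disturbance $f\in\mathbb R^p$ and output $y\in\mathbb R^p$. Given positive integers $r_1,\dots,r_p$, an estimate $\hat f$ is required to satisfy
\begin{equation}\label{eq:R}
\hat f_i(k)=f_i(k-r_i-1)\qquad\text{for all } i \text{ and all } k>r_i+1 .
\end{equation}
Throughout, \eqref{eq:R} is required for all disturbance sequences and all initial states of the plant and observer. Time starts at $k=1$, so \eqref{eq:R} asks for every sample of $f$.

The integers of interest are the relative degrees of the outputs. The only property of them that we use is
\begin{equation}\label{eq:deg}
c_i^0A_0^\kappa E_0=0\qquad\text{for }0\le\kappa<r_i-1,\quad i=1,\dots,p .
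\end{equation}
The \emph{disturbance gain matrix} $V_0$ is the $p\times p$ matrix with rows $c_i^0A_0^{r_i-1}E_0$. We write $N=\sum_i(r_i+1)$.

\begin{assumption}\label{as:1}
$r_1+\dots+r_p=n$, and $V_0$ is nonsingular.
\end{assumption}

Together with \eqref{eq:deg}, this is Assumption~1 of \cite{cgl}, that is, condition (a). An unobservable mode can be appended to any plant without affecting $\hat f$, so a converse needs a hypothesis that excludes such modes. The converse in \cite{cgl} assumes observability. Either alternative below is enough for ours.

\begin{assumption}\label{as:2}
The pair $(A_0,C_0)$ is observable, or $r_1+\dots+r_p=n$.
\end{assumption}

Assumption~\ref{as:1} implies Assumption~\ref{as:2}, so the latter places no restriction on the sufficiency statements.

\section{The Observers and Their Error Dynamics}\label{sec:obs}

\subsection{The Model-Based Extended State Observer}

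Put
\[
A=\begin{bmatrix}A_0&E_0\\0&I_p\end{bmatrix},\quad
B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
E=\begin{bmatrix}0\\I_p\end{bmatrix},\quad
C=\begin{bmatrix}C_0&0\end{bmatrix},\quad
H=\begin{bmatrix}0&I_p\end{bmatrix}.
\]
The MB-ESO with gain $L\in\mathbb R^{(n+p)\times p}$ is
\begin{equation}\label{eq:obs}
\xi(k+1)=A\xi(k)+Bu(k)+L\bigl(y(k)-C\xi(k)\bigr),\qquad \hat f=H\xi .
\end{equation}
Let $M=A-LC$ and $\Delta f(k)=f(k+1)-f(k)$. The error $e=[x^\top,f^\top]^\top-\xi$ obeys
\begin{equation}\label{eq:err}
e(k+1)=Me(k)+E\Delta f(k),\qquad f-\hat f=He .
\end{equation}
Since $HA=H$, we have
\begin{equation}\label{eq:H}
H(I-M)=HLC,\qquad HE=I_p .
\end{equation}
Let $h_i$ be the $i$-th row of $H$, let $b_j$ be the $j$-th column of $E$, and set $G(z)=C(zI-M)^{-1}E$.

\begin{definition}\label{def:dec}
The observer is \emph{decoupled} if there are nonsingular matrices $S$ and $P$ such that
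\[
SMS^{-1}=\diag(M_i),\qquad SE=\diag(\beta_i),\qquad PCS^{-1}=\diag(\gamma_i),
\]
where $M_i$ is square of size $r_i+1$, $\beta_i$ is a column, and $\gamma_i$ is a row.
\end{definition}

In \cite{cgl}, decoupling means that $M$ is block diagonal, with blocks of these sizes, in the particular coordinates $S=Q_1S_2S_1$ built there. In those coordinates $PCS^{-1}$ is block diagonal and $SE=\diag(\beta_i)V_0$; see \cite[Eqs.~(26), (32)]{cgl}. Hence, under (b), an observer that is decoupled in that sense satisfies Definition~\ref{def:dec}. We take Definition~\ref{def:dec} as the meaning of (d). Any construction of a reconstructing gain yields the same observer, by the uniqueness in Theorem~\ref{thm:gain}.

\begin{lemma}\label{lem:markov}
Observer \eqref{eq:obs} satisfies \eqref{eq:R} if and only if, for every $i$,
\begin{equation}\label{eq:markov}
h_iM^{r_i+1}=0\qquad\text{and}\qquad h_iM^\kappa E=\varepsilon_i^\top\quad(0\le\kappa\le r_i).
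\end{equation}
\end{lemma}

\begin{proof}
For $k>r_i+1$, \eqref{eq:err} gives
\[
f_i(k)-\hat f_i(k)=h_iM^{r_i+1}e(k-r_i-1)+\sum_{\kappa=0}^{r_i}h_iM^\kappa E\,\Delta f(k-1-\kappa).
\]
Property \eqref{eq:R} says that this equals $f_i(k)-f_i(k-r_i-1)=\sum_{\kappa=0}^{r_i}\Delta f_i(k-1-\kappa)$. So \eqref{eq:markov} is sufficient. It is necessary because, at $k=r_i+2$, the vectors $e(1),\Delta f(1),\dots,\Delta f(r_i+1)$ are arbitrary.
\end{proof}

\begin{lemma}\label{lem:det}
If \eqref{eq:deg} holds, then $z^N\det G(z)\to\det V_0$ for every gain $L$.
\end{lemma}

\begin{proof}
Let $G_0(z)=C_0(zI-A_0)^{-1}E_0=\sum_{\kappa\ge0}C_0A_0^\kappa E_0z^{-\kappa-1}$. By \eqref{eq:deg}, $\diag(z^{r_i})G_0(z)\to V_0$. From $zI-M=(zI-A)+LC$ we get
\[
\bigl(I+C(zI-A)^{-1}L\bigr)G(z)=C(zI-A)^{-1}E=\frac{G_0(z)}{z-1}.
\]
The first factor tends to $I$. Take determinants and multiply by $z^N$.
\end{proof}

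\subsection{The Generalized Observer}

Let $V_0$ be nonsingular and $r_{\max}=\max_ir_i$. The generalized MB-ESO (GMB-ESO) of \cite{cgl} applies \eqref{eq:obs} to the plant with disturbance $g=V_0f$ and disturbance matrix $E_0V_0^{-1}$. From the resulting estimate $\hat g$ it forms
\begin{equation}\label{eq:gmb}
\hat f(k)=V_0^{-1}\bigl[\hat g_1(k-r_{\max}+r_1),\dots,\hat g_p(k-r_{\max}+r_p)\bigr]^\top .
\end{equation}

\section{Analysis of Disturbance Reconstruction}\label{sec:analysis}

\subsection{Finite-Step Convergence}

\begin{theorem}\label{thm:main}
Let \eqref{eq:deg} and Assumption~\ref{as:2} hold. Observer \eqref{eq:obs} satisfies \eqref{eq:R} if and only if \textup{(a)} Assumption~\ref{as:1} holds, \textup{(c)} all eigenvalues of $M$ are zero, and \textup{(d)} the observer is decoupled.

In particular, \textup{(a)--(d)} imply \eqref{eq:R}, and when $V_0$ is diagonal they are equivalent to it.
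\end{theorem}

\begin{proof}
\emph{Sufficiency.} By (c) and (d), $M_i^{r_i+1}=0$, and
\[
PG(z)=\diag\bigl(z^{-r_i-1}q_i(z)\bigr),\qquad q_i(z)=\sum_{\kappa=0}^{r_i}\gamma_iM_i^\kappa\beta_i\,z^{r_i-\kappa}.
\]
By Lemma~\ref{lem:det} and (a), the polynomial $q_1\cdots q_p$ has the finite nonzero limit $\det P\det V_0$. Hence each $q_i$ is a nonzero constant. After rescaling the rows of $P$, we have
\begin{equation}\label{eq:delay}
PG(z)=\diag(z^{-r_i-1}).
\end{equation}
As $M$ is nilpotent, \eqref{eq:H} gives $H=HLC(I-M)^{-1}$. Multiplying by $E$ yields the steady-state identity $I_p=HL\,G(1)=HLP^{-1}$. Thus $HL=P$, and
\[
h_i=\sum_{\lambda\ge0}w_iM^\lambda,\qquad\text{where }w_i\text{ is the $i$-th row of }PC .
\]
The row $w_iS^{-1}$ vanishes outside block $i$, so $w_iM^{r_i+1}=0$ and therefore $h_iM^{r_i+1}=0$. By \eqref{eq:delay}, $w_iM^\lambda E$ equals $\varepsilon_i^\top$ for $\lambda=r_i$ and is zero otherwise. Hence $h_iM^\kappa E=\varepsilon_i^\top$ for $0\le\kappa\le r_i$, and Lemma~\ref{lem:markov} gives \eqref{eq:R}.

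\emph{Necessity.} Let $P=HL$. Let $S$ be the $N\times(n+p)$ matrix whose $i$-th block consists of the rows $h_i,h_iM,\dots,h_iM^{r_i}$. By \eqref{eq:markov} and \eqref{eq:H},
\begin{equation}\label{eq:S}
SM=\diag(J_i)\,S,\qquad SE=\diag(\beta_i),\qquad PC=\diag(\gamma_i)\,S,
\end{equation}
where $J_i$ is the upper shift matrix of size $r_i+1$, $\beta_i=[1,\dots,1]^\top$, and $\gamma_i=[1,-1,0,\dots,0]$. For $0\le\kappa\le r_i$, the vector $J_i^\kappa\beta_i$ consists of $r_i+1-\kappa$ ones followed by zeros. These vectors form a basis of block $i$, so $S$ is onto. Also, $\gamma_iJ_i^\kappa\beta_i$ is $1$ for $\kappa=r_i$ and $0$ otherwise. So \eqref{eq:delay} holds, and $P$ is nonsingular.

If $\sum_ir_i=n$, then $S$ is square and hence invertible. Otherwise $(A_0,C_0)$ is observable; suppose that $Sv=0$. Then $Hv=0$, so $v=[x^\top,0]^\top$, and \eqref{eq:S} gives $CM^\kappa v=0$ for all $\kappa$. Since $M$ and $A$ agree on $\ker C$, we get $M^\kappa v=A^\kappa v$, and so $C_0A_0^\kappa x=0$ for all $\kappa$. Thus $v=0$, and again $S$ is invertible.

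Now \eqref{eq:S} gives (c) and (d), and $N=n+p$ gives $\sum_ir_i=n$. Finally, \eqref{eq:delay} and Lemma~\ref{lem:det} give $\det V_0=1/\det P\ne0$. This last step is the only one in the necessity proof that uses \eqref{eq:deg}.
\end{proof}

\begin{corollary}[Theorem 2 of \cite{cgl}]\label{cor:gmb}
Let \eqref{eq:deg} and Assumption~\ref{as:2} hold, and let $V_0$ be nonsingular, so that the GMB-ESO is defined. Then $\hat f(k)=f(k-r_{\max}-1)$ for all $k>r_{\max}+1$, all disturbances and all initial states, if and only if Assumption~\ref{as:1} holds and the observer for $g$ satisfies \textup{(c)} and \textup{(d)}.
\end{corollary}

\begin{proof}
Multiply the required identity by $V_0$, use \eqref{eq:gmb}, and shift time by $r_{\max}-r_i$ in row $i$. The result is exactly \eqref{eq:R} for $g$. The plant for $g$ satisfies \eqref{eq:deg} and has disturbance gain matrix $I_p$. Apply Theorem~\ref{thm:main}.
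\end{proof}

\begin{remark}\label{rem:weak}
The converse argument in \cite{cgl} neglects initial conditions and works with blocks whose sizes already add up to $n+p$. That reading is covered too. Suppose that $\sum_ir_i=n$, and that \eqref{eq:R} holds only for $e(1)=0$ and large $k$. A late impulse in $\Delta f_j$ shows that $h_iM^\kappa b_j$ is $1$ if $i=j$ and $\kappa\le r_i$, and $0$ otherwise. The product of $S$ with the matrix of columns $M^\lambda b_j$, $0\le\lambda\le r_j$, is then block diagonal, with nonsingular anti-triangular blocks. So these $n+p$ columns form a basis, and $h_iM^{r_i+1}$ annihilates it. Hence \eqref{eq:markov}, and with it \eqref{eq:R}, holds in full.
\end{remark}

\subsection{Existence and Uniqueness of the Gain}

It remains to decide when (c) and (d) can be achieved. The answer is the transpose of condition (a). Let $K$ be the $p\times p$ matrix with columns $K_j=C_0A_0^{r_j-1}e_j^0$.

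\begin{theorem}\label{thm:gain}
Let $r_1,\dots,r_p$ be positive integers, not necessarily satisfying \eqref{eq:deg}, and let Assumption~\ref{as:2} hold. Some gain achieves \eqref{eq:R} if and only if
\begin{equation}\label{eq:T}
\sum_jr_j=n,\qquad \det K\ne0,\qquad C_0A_0^\kappa e_j^0=0\quad(0\le\kappa<r_j-1,\ \ j=1,\dots,p).
\end{equation}
This gain is unique, and it equals
\begin{equation}\label{eq:L}
L=\bigl[A^{r_1+1}b_1,\ \dots,\ A^{r_p+1}b_p\bigr]K^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
We have $CA^\kappa b_j=\sum_{\lambda<\kappa}C_0A_0^\lambda e_j^0$, and $M$ agrees with $A$ on $\ker C$. So, for any $L$, the last condition in \eqref{eq:T} is equivalent to $CM^\kappa b_j=0$ for all $j$ and all $\kappa<r_j$. When it holds,
\begin{equation}\label{eq:chain}
M^\kappa b_j=A^\kappa b_j\ \ (\kappa\le r_j),\qquad CM^{r_j}b_j=K_j,\qquad M^{r_j+1}b_j=A^{r_j+1}b_j-LK_j .
\end{equation}

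Suppose that \eqref{eq:R} holds. The necessity proof of Theorem~\ref{thm:main} gives \eqref{eq:delay} and \eqref{eq:S}, with $S$ and $P$ invertible. Hence $\sum_jr_j=n$, $CM^\kappa b_j=0$ for $\kappa<r_j$, $PK=I_p$, and $M^{r_j+1}b_j=0$. This proves \eqref{eq:T}, and \eqref{eq:chain} forces \eqref{eq:L}.

Conversely, assume \eqref{eq:T} and define $L$ by \eqref{eq:L}. Then $M^{r_j+1}b_j=0$ by \eqref{eq:chain}. Applying $CM^m$ to a relation $\sum_j\sum_{\kappa=0}^{r_j}\alpha_{j,\kappa}M^\kappa b_j=0$ leaves $\sum_{j:\,r_j\ge m}\alpha_{j,r_j-m}K_j=0$. As $K$ is nonsingular and $m\ge0$ is arbitrary, all coefficients vanish. So the $n+p$ vectors $M^\kappa b_j$, $0\le\kappa\le r_j$, form a basis. Since $HA=H$, the vector $HM^\kappa b_j$ is $\varepsilon_j$ for $\kappa\le r_j$, and it is zero for $\kappa>r_j$. This gives the second part of \eqref{eq:markov}. It also shows that $h_iM^{r_i+1}$ annihilates the basis, which is the first part.
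\end{proof}

The construction in \cite{cgl} starts from the following relation \cite[Eq.~(4)]{cgl}, in which the channels may first be renumbered:
\begin{equation}\label{eq:four}
c_i^0A_0^{r_i}\in\operatorname{span}\bigl\{c_l^0A_0^\mu:\ \mu<r_i,\ \text{ or }\ \mu=r_i\text{ and }l<i\bigr\},\qquad i=1,\dots,p .
\end{equation}
The next result shows that \eqref{eq:L} covers every plant to which that construction applies. It also identifies the correct replacement for (b).

\begin{corollary}\label{cor:exist}
Let \eqref{eq:deg}, Assumption~\ref{as:1} and \eqref{eq:four} hold. Some gain achieves \eqref{eq:R} if and only if $(V_0)_{ij}=0$ whenever $r_i<r_j$. In particular, if $V_0$ is diagonal, then the gain \eqref{eq:L} satisfies \textup{(c)}, \textup{(d)} and \eqref{eq:R}.
\end{corollary}

\begin{proof}
The condition on $V_0$ is necessary because it is part of \eqref{eq:T}. Assume now that it holds. Fix $j$, and suppose that $c_i^0A_0^\kappa e_j^0\ne0$ for some $\kappa<r_j-1$, with $(\kappa,i)$ lexicographically least. By \eqref{eq:deg}, $\kappa\ge r_i-1$, and the condition on $V_0$ excludes equality. So we may multiply \eqref{eq:four} by $A_0^{\kappa-r_i}e_j^0$. This expresses $c_i^0A_0^\kappa e_j^0$ through lexicographically earlier terms, all of which vanish, a contradiction.

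Thus the last condition in \eqref{eq:T} holds, and $G_0(z)\diag(z^{r_j})\to K$. Since also $\diag(z^{r_i})G_0(z)\to V_0$, we obtain $\det K=\det V_0\ne0$. Apply Theorems~\ref{thm:gain} and~\ref{thm:main}.
\end{proof}

\begin{remark}
Condition \eqref{eq:T} excludes invariant zeros. Indeed, the determinant of the system matrix $\left[\begin{smallmatrix}zI-A_0&-E_0\\C_0&0\end{smallmatrix}\right]$ is the polynomial $\det(zI-A_0)\det G_0(z)$. Under \eqref{eq:T} it tends to $\det K$, so it is a nonzero constant. Hence, under Assumption~\ref{as:2}, the absence of invariant zeros is necessary for \eqref{eq:R}, however the $r_i$ are chosen.
\end{remark}

\section{Examples and Discussion}\label{sec:ex}

These examples explain the differences between the statements above and those of \cite{cgl}. We take $B_0=0$ and write $x^+$ for $x(k+1)$.

\subsection{A Diagonal Gain Matrix Is Not Necessary}\label{ex:diag}

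Let $n=p=2$, $A_0=0$ and $C_0=I_2$, and let $E_0$ be nonsingular and not diagonal. Then $r_1=r_2=1$ and $V_0=E_0$, so (b) fails. With the gain \eqref{eq:L}, the observer for $\xi=[\hat x^\top,\hat f^\top]^\top$ is
\[
\hat x^+=E_0\hat f+(y-\hat x),\qquad \hat f^+=\hat f+E_0^{-1}(y-\hat x).
\]
Thus $\hat x(k+1)=E_0\hat f(k+1)$, and so $\hat f(k+2)=E_0^{-1}y(k+1)=f(k)$ for every $k\ge1$. Property \eqref{eq:R} holds without (b).

\subsection{Conditions (a) and (b) Do Not Guarantee a Gain}\label{ex:exist}

Consider
\[
x_1^+=x_4+f_1,\quad x_2^+=x_3,\quad x_3^+=x_4,\quad x_4^+=f_2,\qquad y=[x_1,x_2]^\top .
\]
The relative degrees are $\{1,3\}$ and $V_0=I_2$, so (a) and (b) hold. However, $c_1^0A_0=c_2^0A_0^2$ violates \eqref{eq:four}, and $C_0A_0e_2^0\ne0$ violates \eqref{eq:T}. The obstruction can be seen directly. For $k\ge2$, raise $f_1(k)$ by one and lower $f_2(k-1)$ by one. The outputs up to time $k+1$ do not change, so $\hat f_1(k+2)$ does not change either. No gain achieves \eqref{eq:R}, and so none achieves (c) and (d).

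\subsection{The Integers Must Be Relative Degrees}

In \cite{cgl} the $r_i$ are also identified with the observability indices. In that reading (a) is not necessary. The transpose of the preceding plant is
\[
x_1^+=f_1,\quad x_2^+=f_2,\quad x_3^+=x_2,\quad x_4^+=x_1+x_3,\qquad y=[x_1,x_4]^\top .
\]
Its observability indices are $\{1,3\}$. With these $r_j$, \eqref{eq:T} holds with $K=I_2$, so \eqref{eq:R} is achievable. Yet $c_2^0A_0E_0\ne0$, so the relative degree of $y_2$ is not $3$. This is why Theorem~\ref{thm:main} takes \eqref{eq:deg} as part of the meaning of the $r_i$. Theorem~\ref{thm:gain} covers all other choices.

\subsection{The First Sample Matters}

Consider the observable plant $x_1^+=x_2+f$, $x_2^+=0$, $y=x_1$, with $L=[1,0,1]^\top$. For $k\ge2$ we have $x_2=\hat x_2=0$, and the computation of Section~\ref{ex:diag} gives $\hat f(k+2)=f(k)$. Every sample except the first is recovered, although $r_1=1<n$. So the first sample cannot be exempted from \eqref{eq:R} in the converse, unless $\sum_ir_i=n$ is assumed as in Remark~\ref{rem:weak}.

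\section{Conclusion}\label{sec:conc}

Finite-step reconstruction by the MB-ESO rests on two facts. The leading term of $\det G$ does not depend on the gain, and this forces each decoupled deadbeat channel of a plant satisfying (a) to be a pure delay. The integrator in the extended state then fixes the gain of that delay at one. For an observable plant, the converse is read off from the rows $h_iM^\kappa$. These arguments prove Theorem~1 of \cite{cgl} in the setting of Section~\ref{sec:prob}, apart from the necessity of a diagonal $V_0$, which is false. The finite-bandwidth results of \cite{cgl} and the effect of measurement noise are not treated here.

\end{document}
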